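\documentclass[a4paper,12pt]{article}

\usepackage[margin=3cm,footskip=1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]

\DeclareMathOperator\E{E}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An Elementary Derivation of the Bivariate Distribution of the $t$ Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Bevilacqua, Caama\~no-Carrillo, Arellano-Valle and Morales-O\~nate, which expresses the bivariate density of their $t$ process through two Appell functions. The original proof passes through Bessel, parabolic cylinder, confluent and Gauss hypergeometric functions. We use instead one binomial series and one exponential series, after which only Euler's Gamma integral remains. The two Appell functions come from the even and the odd terms of the exponential series. The argument derives the required bivariate Gamma density along the way and holds for every positive real number of degrees of freedom. We also obtain the correlation function of the process in a few lines.

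\medskip
\noindent\textit{Keywords:} Appell function; Bivariate Gamma distribution; Laplace transform; Scale mixing; $t$ process.
\end{abstract}

\section{Introduction}

Spatial measurements often contain more extreme values than a Gaussian model can explain. For such data, \citet{BCAM} introduced a process with $t$ marginals, defined as the ratio of a Gaussian process to the root mean square of independent copies of it. Its full likelihood is not available, so the model is fitted by pairwise likelihood. The central result of their paper is therefore its Theorem 2.3, which gives the bivariate density in terms of the Appell function $F_4$.

Related distributions have a long history. With integer degrees of freedom, the values of the process at two sites are distributed as the two Student statistics of a centered bivariate normal sample, a pair studied by \citet{Siddiqui}. \citet{BCAM} also connect their density with a bivariate $t$ distribution of \citet{Miller}. More recently, \citet[Theorem 1]{BAC} found an $F_4$ formula for a process with beta marginals. That formula determines the joint law of the squares of the $t$ process, and hence one of the two terms of the $t$ density, but not the term that depends on the signs.

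The only proof of the complete formula that we know is the original one. It quotes the bivariate Gamma density of \citet{Kibble}, expands its Bessel factor, and then integrates out the two mixing variables one after the other. The first integration gives a parabolic cylinder function. This is split into two confluent hypergeometric functions, which the second integration turns into Gauss hypergeometric functions. These three steps use entries 3.462.1, 9.240 and 7.621.4 of \citet{GR}. Finally, two series of Gauss functions are identified as Appell functions.

In this paper we show that none of these intermediate functions is needed. Once the Gamma density is written as a series, the two mixing variables are coupled only by the cross term in the exponent of the Gaussian density. If this term is also expanded \emph{before} integrating, every double integral is a product of two Gamma integrals, and the results are exactly the terms of the series defining $F_4$.

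Both ingredients are classical. The series for the Gamma density is the negative binomial mixture form of Kibble's distribution \citep[see][]{Kibble,VJ,Gaver}, and it also appears in the original proof. We derive it here so that the argument is self-contained. Expanding a Gaussian cross term to separate two Gamma integrals is the textbook way to find the density of the sample correlation coefficient \citep[Section 4.2]{Anderson}. Our contribution is to observe that together they give the whole theorem.

Section~\ref{sec:2} defines the model and states the formula for the density. Section~\ref{sec:3} treats the correlation function, and Section~\ref{sec:4} contains some final comments. The proofs are in the Appendix.

\section{The bivariate distribution of the $t$ process}\label{sec:2}

Let $G=\{G(\bm s),\bm s\in A\}$ be a Gaussian process with zero mean, unit variance and correlation function $\rho(\bm h)$. For a positive integer $\nu$, take copies $G^{(1)},\ldots,G^{(\nu)}$ of $G$, independent of each other and of $G$. The standard $t$ process with underlying correlation $\rho(\bm h)$ is
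\begin{equation}\label{def}
Y^*_\nu(\bm s):=\frac{G(\bm s)}{\sqrt{W_\nu(\bm s)}},
\qquad
W_\nu(\bm s):=\frac1\nu\sum_{r=1}^{\nu}G^{(r)}(\bm s)^2 .
\end{equation}
We fix two sites $\bm s_i,\bm s_j$, set $\bm h=\bm s_i-\bm s_j$, and abbreviate $\rho=\rho(\bm h)$. We write $G_i$, $W_i$, $Y_i$ for the values of $G$, $W_\nu$, $Y^*_\nu$ at $\bm s_i$, and similarly at $\bm s_j$. By independence of the copies,
\begin{equation}\label{power}
\E\, e^{-u_iW_i-u_jW_j}
=\Big[\E\, e^{-(u_iG_i^2+u_jG_j^2)/\nu}\Big]^{\nu},
\qquad u_i,u_j\ge0 .
\end{equation}

\textbf{Remark 1}: For non-integer $\nu$ the model is defined by infinite divisibility. This means that $(W_i,W_j)$ is a nonnegative vector, independent of $G$, with Laplace transform \eqref{power}. We use no other property of $W_\nu$, so integer and non-integer $\nu$ are treated together. A whole process $W_\nu$ need not exist for non-integer $\nu$, but the pair always does \citep{VJ}, and the results below concern only the pair.

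\medskip
Let $(a)_k=\Gamma(a+k)/\Gamma(a)$. For positive $a,b,c,c'$, the fourth Appell function is the double power series
\begin{equation}\label{F4}
F_4(a,b;c,c';x,x')=\sum_{k,m\ge0}\frac{(a)_{k+m}(b)_{k+m}}{k!\,m!\,(c)_k(c')_m}\,x^k(x')^m ,
\end{equation}
which converges absolutely when $\sqrt{|x|}+\sqrt{|x'|}<1$ \citep[9.180]{GR}. We need nothing else about this function.

For $\nu>2$, the next statement is Theorem 2.3 of \citet{BCAM}. The condition $|\rho|<1$ is implicit there, since otherwise $Y_j=\pm Y_i$ and there is no density.

\begin{theo}\label{main}
Let $\nu>0$ and $|\rho|<1$. For $y_i,y_j\in\R$, put
\[
l=(y_i^2+\nu)(y_j^2+\nu),\qquad
x=\frac{\rho^2y_i^2y_j^2}{l},\qquad
x'=\frac{\nu^2\rho^2}{l}.
\]
Then $(Y_i,Y_j)$ has density
\begin{align}
f(y_i,y_j)
&=\frac{\nu^{\nu}(1-\rho^2)^{(\nu+1)/2}\,\Gamma^2\!\left(\frac{\nu+1}{2}\right)}
{\pi\,\Gamma^2\!\left(\frac\nu2\right)\,l^{(\nu+1)/2}}\,
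F_4\!\left(\frac{\nu+1}{2},\frac{\nu+1}{2};\frac12,\frac\nu2;x,x'\right)\nonumber\\
&\quad+\frac{\rho y_iy_j\,\nu^{\nu+2}(1-\rho^2)^{(\nu+1)/2}}{2\pi\,l^{\nu/2+1}}\,
F_4\!\left(\frac\nu2+1,\frac\nu2+1;\frac32,\frac\nu2;x,x'\right).\label{density}
\end{align}
\end{theo}

\textbf{Remark 2}: Both series converge at every point of the plane. Indeed, the Cauchy--Schwarz inequality gives $|y_iy_j|+\nu\le\sqrt l$, so that
\begin{equation}\label{domain}
\sqrt{x}+\sqrt{x'}=|\rho|\,\frac{|y_iy_j|+\nu}{\sqrt l}\le|\rho|<1 .
\end{equation}

\section{The correlation function of the $t$ process}\label{sec:3}

The other closed formula for the $t$ process in \citet{BCAM} is their Theorem 2.1. They obtain it by integrating against Kibble's density and applying Euler's transformation to the Gauss function
\[
{}_2F_1(a,b;c;x)=\sum_{m\ge0}\frac{(a)_m(b)_m}{m!\,(c)_m}\,x^m .
\]
It can be read directly from the Laplace transform \eqref{power}, with neither the density nor the transformation. This result is not used in the proof of Theorem~\ref{main}.

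\begin{theo}\label{corr}
Let $\nu>2$ and $|\rho|\le1$. Then
\begin{equation}\label{correq}
\operatorname{Corr}(Y_i,Y_j)
=\frac{(\nu-2)\,\Gamma^2\!\left(\frac{\nu-1}{2}\right)}{2\,\Gamma^2\!\left(\frac\nu2\right)}\;
\rho\;{}_2F_1\!\left(\frac12,\frac12;\frac\nu2;\rho^2\right).
\end{equation}
\end{theo}

\section{Concluding remarks}\label{sec:4}

The proof of Theorem~\ref{main} accounts for the form of \eqref{density}. One summation index of $F_4$ comes from the numerator in \eqref{def} and the other from the denominator. The two upper parameters are equal because each site contributes the same Gamma factor. There are two Appell functions, with lower parameters $\frac12$ and $\frac32$, because the exponential series has even and odd terms. The assumption $\nu>2$, which gives the process a finite variance, plays no role in the density.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{main}}

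\begin{proof}
Put $q=1-\rho^2$, and at both sites let $Z=G/\sqrt{2q}$ and $V=W/(2q)$. Then $Y=Z/\sqrt V$, and $(Z_i,Z_j)$ has density
\begin{equation}\label{Z}
\frac{\sqrt q}{\pi}\,e^{-z_i^2-z_j^2}\,e^{2\rho z_iz_j}.
\end{equation}

\emph{Step 1: the binomial series.}
For a positive definite $2\times2$ matrix $M$ we have $\int_{\R^2}e^{-\bm z^TM\bm z}\,d\bm z=\pi/\sqrt{\det M}$. Hence \eqref{power}, \eqref{Z} and the binomial series give, for $u_i,u_j\ge0$,
\begin{align}
\E\, e^{-u_iV_i-u_jV_j}
&=\left[\frac{q}{(1+u_i/\nu)(1+u_j/\nu)-\rho^2}\right]^{\nu/2}\label{LT}\\
&=\nu^\nu q^{\nu/2}\sum_{m\ge0}\frac{(\frac\nu2)_m(\nu\rho)^{2m}}{m!}\,
\big[(u_i+\nu)(u_j+\nu)\big]^{-\nu/2-m}.\nonumber
\end{align}
For $p>0$, Euler's Gamma integral in each variable gives
\begin{equation}\label{gamma}
\int_{\R_+^2}(v_iv_j)^{p-1}e^{-(u_i+\nu)v_i-(u_j+\nu)v_j}\,dv_i\,dv_j
=\frac{\Gamma^2(p)}{\big[(u_i+\nu)(u_j+\nu)\big]^{p}} .
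\end{equation}
Take $p=\frac\nu2+m$, so that $\Gamma(p)=\Gamma(\frac\nu2)(\frac\nu2)_m$. Summing nonnegative terms, we see that \eqref{LT} is the Laplace transform of
\begin{equation}\label{V}
\frac{\nu^\nu q^{\nu/2}}{\Gamma^2(\frac\nu2)}\,e^{-\nu v_i-\nu v_j}
\sum_{m\ge0}\frac{(\nu\rho)^{2m}}{m!\,(\frac\nu2)_m}\,(v_iv_j)^{\nu/2+m-1},
\qquad v_i,v_j>0 .
\end{equation}
By uniqueness of Laplace transforms, this is the density of $(V_i,V_j)$. (It is Kibble's density, equation (A.2) of \citealp{BCAM}, in the variables $v=w/(2q)$.)

\emph{Step 2: the exponential series.}
Expand the last factor of \eqref{Z}. Given $(V_i,V_j)=(v_i,v_j)$, the pair $(Y_i,Y_j)$ then has density
\begin{equation}\label{cond}
\frac{\sqrt q}{\pi}\,e^{-y_i^2v_i-y_j^2v_j}
\sum_{n\ge0}\frac{(2\rho y_iy_j)^n}{n!}\,(v_iv_j)^{(n+1)/2}.
\end{equation}
Multiply \eqref{V} by \eqref{cond} and integrate term by term, as justified at the end of the proof. Each integral is \eqref{gamma} with $u_i=y_i^2$ and $u_j=y_j^2$, so
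\begin{equation}\label{series}
f(y_i,y_j)=\frac{\nu^\nu q^{(\nu+1)/2}}{\pi\,\Gamma^2(\frac\nu2)}
\sum_{n,m\ge0}\frac{(2\rho y_iy_j)^n(\nu\rho)^{2m}}{n!\,m!\,(\frac\nu2)_m}\,
\frac{\Gamma^2\!\left(\frac{\nu+1+n}{2}+m\right)}{l^{(\nu+1+n)/2+m}} .
\end{equation}

\emph{Step 3: even and odd terms.}
Write $n=2k+\varepsilon$ with $\varepsilon\in\{0,1\}$, and put $a=(\nu+1+\varepsilon)/2$. Since $n!=4^k\,k!\,(\frac12+\varepsilon)_k$, the summand in \eqref{series} equals
\[
(2\rho y_iy_j)^{\varepsilon}\,\frac{\Gamma^2(a)}{l^{a}}\cdot
\frac{(a)_{k+m}^2}{k!\,m!\,(\frac12+\varepsilon)_k(\frac\nu2)_m}\,x^k(x')^m .
\]
By the definition \eqref{F4}, the terms with $\varepsilon=0$ give the first line of \eqref{density}. The terms with $\varepsilon=1$ give the second line, because $2\,\Gamma^2(\frac\nu2+1)/\Gamma^2(\frac\nu2)=\nu^2/2$.

Finally, taking absolute values of the terms integrated in Step 2 only replaces $\rho y_iy_j$ by $|\rho y_iy_j|$. The integrals of these nonnegative terms therefore add up to the right side of \eqref{density} with the same replacement, which is finite by \eqref{domain}. Fubini's theorem thus justifies both the termwise integration and the regrouping.
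\end{proof}

\subsection{Proof of Theorem \ref{corr}}

\begin{proof}
Let $S=\nu W/2$ at both sites. Then
\begin{align*}
\E\, e^{-u_iS_i-u_jS_j}
&=\big[(1+u_i)(1+u_j)-\rho^2u_iu_j\big]^{-\nu/2}\\
&=\sum_{m\ge0}\frac{(\frac\nu2)_m\,\rho^{2m}}{m!}\,
\frac{(u_iu_j)^m}{[(1+u_i)(1+u_j)]^{\nu/2+m}} .
\end{align*}
For $|\rho|<1$ the first equality is \eqref{LT}, since $S=\nu qV$. For $|\rho|=1$ it follows from \eqref{power} and $G_i^2=G_j^2$.

Now use $S^{-1/2}=\pi^{-1/2}\int_0^\infty u^{-1/2}e^{-uS}\,du$ at both sites, together with the beta integral
\[
\frac1{\sqrt\pi}\int_0^\infty\frac{u^{m-1/2}}{(1+u)^{\nu/2+m}}\,du
=\frac{\Gamma(\frac{\nu-1}2)}{\Gamma(\frac\nu2)}\,\frac{(\frac12)_m}{(\frac\nu2)_m}.
\]
All terms are nonnegative, so Tonelli's theorem gives
\[
\E\big[(S_iS_j)^{-1/2}\big]
=\frac{\Gamma^2(\frac{\nu-1}2)}{\Gamma^2(\frac\nu2)}\,
{}_2F_1\!\left(\frac12,\frac12;\frac\nu2;\rho^2\right).
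\]
The $t$ variables $Y_i,Y_j$ have mean zero and variance $\nu/(\nu-2)$. By independence, $\E(Y_iY_j)=\frac\nu2\,\rho\,\E[(S_iS_j)^{-1/2}]$. Dividing by the variance gives \eqref{correq}.
\end{proof}

\end{document}
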